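# The Limits of Phase Transitions in Job Success under Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Celis, Huang, and Vishnoi showed that, under independent noise, an ability gain of order $\sigma/\sqrt n$ can raise the success probability of an $n$-skill job from $\theta$ to $1-\theta$. They asked whether such jumps persist when each subskill follows a shared worker status with probability $p$. We determine how narrow the jump can be in that model, with truncated normal noise.

Suppose that each skill averages two equally noisy subskills, that $p\in(0,1)$ and $\theta<1/4$ are fixed, and that mean errors lie at least $4\sqrt{\ln n}$ noise units from $0$ and $1$. Then the optimal width over all task-skill graphs and all monotone task and job aggregators is $\sigma n^{-1/3+o(1)}$.

If the skill aggregator may also be any monotone function, the optimal width is $(1+o(1))\sigma_1/\sqrt{(1-p)n\theta\ln(1/\theta)}$ as $\theta\to0$ and $p^2(1-p)n\theta\to\infty$. Here $\sigma_1$ is the decision-level noise. This lower bound holds at all noise levels and comes from turning a monotone job into a two-armed bandit policy.

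Both matching constructions use constant ability profiles and small noise. We also obtain limits on merging and productivity compression, and a counterexample to the existing bound for this dependence model.

## 1 Introduction

Generative AI tools can change a worker's performance substantially, especially when the worker is inexperienced [1]. Celis, Huang, and Vishnoi [5] explain such effects through a threshold phenomenon. They split each skill into a decision-level and an action-level subskill, and combine subskill errors through monotone functions. Under independent noise, the success probability of their basic example rises from $\theta$ to $1-\theta$ within an ability window of width $O(\sigma\sqrt{\ln(1/\theta)/n})$. Their results on merging workers and on productivity compression rest on this window.

A worker who is tired, however, tends to make several errors together. Section 4.2 of [5] models this by letting each subskill, with probability $p$, take its performance from one shared status. Simulations there show a wider transition. Theorem B.7 there gives an upper bound, which for the basic example does not shrink with $n$ once $p>\theta/2$. This leaves a question: *how sharp can the transition of any job be under this dependence?*

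**Our contributions.** We prove lower bounds that hold for every task-skill graph and need no Lipschitz condition on the job. We match them with explicit jobs for constant ability profiles and small noise. Noise is truncated normal throughout.

- *Averaging loses the transition.* For fixed $p\in(0,1)$ and fixed noise levels, the width of the all-average job with constant profiles stays bounded away from zero. This contradicts [5, Theorem B.7], read in the model of their Section 4.2 (Proposition 3.1).
- *A cube-root law.* Suppose that skills average their two subskills, $p$ and $\theta<1/4$ are fixed, and truncation is negligible. The optimal width is $\sigma n^{-\rho/(1+\rho)+o(1)}$, where $\rho\le1/2$ is the quieter subskill's share of the noise variance. The best exponent is therefore $1/3$. We also find the second-order term (Theorem 3.2).
- *The cost of confidence.* Over all monotone jobs, as $\theta\to0$ with $p^2(1-p)n\theta\to\infty$, the factor $\sqrt{\ln(1/\theta)}$ becomes $1/\sqrt{\theta\ln(1/\theta)}$. We find the leading constant (Theorem 3.3).
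- *Merging and compression.* In these regimes, the same rates give the smallest ability gaps at which the two guarantees of [5] can hold (Sections 3.4 and 3.5).

**Related work.** The closest results are Theorems 3.2, 3.3 and B.7 of [5], all of which give sufficient conditions. We know of no earlier lower bound for their dependence model. Later models of AI and work obtain abrupt changes from delegation and job-design choices [6, 11]. Häggström, Kalai, and Mossel [10] study when monotone voting rules aggregate dependent votes.

Given the status, our problem resembles testing under contamination [12]. Carpentier, Delattre, Roquain, and Verzelen [4] estimate a location from the less contaminated tail. Luo and Gao [13] combine one-sided information from both tails, and prove a lower bound by matching distributions outside a tail. We borrow these ideas. Their contamination is arbitrary and their estimators are unrestricted, whereas our lower bounds come from monotonicity.

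The bandit that appears here is Feldman's [8]. We bound its regret by summing testing errors over rounds, as in [2]. Our reduction to it is inspired by the fact that two-parameter stopping points can be reached along adapted increasing paths [14, 16]. The matching job balances two one-sided Kolmogorov–Smirnov statistics, an idea used for location estimation in [15].

## 2 Model

**The job model.** A job has $n$ skills and tasks $T_1,\dots,T_m\subseteq[n]$. Skill $j$ has a decision error $\zeta_{j1}$ and an action error $\zeta_{j2}$, both in $[0,1]$. The job error is
$$
\mathsf{Err}(\zeta)=f\Big(g\big(\{h(\zeta_{j1},\zeta_{j2})\}_{j\in T_1}\big),\dots,g\big(\{h(\zeta_{j1},\zeta_{j2})\}_{j\in T_m}\big)\Big),
$$
where $h,g,f$ are Borel and nondecreasing in each argument. The job succeeds if $\mathsf{Err}(\zeta)\le\tau$. The phrase "every job" ranges over all tasks, aggregators and thresholds.

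**The worker model.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The error $\zeta_{j\ell}$ has the law of $N(e_{j\ell},\sigma_\ell^2)$ conditioned on $[0,1]$, with $\sigma_\ell>0$. Its *location* $e_{j\ell}$ is one minus the average-ability function of [5] at that subskill.

Write $Q_\ell(e,y)$ for the $\Phi(y)$-quantile of this law at location $e$. The dependence model of [5, Section 4.2] is
$$
\zeta_{j\ell}=Q_\ell(e_{j\ell},Y_{j\ell}),\qquad
Y_{j\ell}=\begin{cases}B&\text{with probability }p,\\ Z_{j\ell}&\text{with probability }1-p.\end{cases}
$$
The status $B$ and the variables $Z_{j\ell}$ are standard normal. They and the $2n$ coins are mutually independent. Large $B$ means a bad day. A subskill is *copied* if it uses $B$, and a skill is *clean* if neither of its subskills is copied.

**Measuring the transition.** Fix the action profile and let the decision ability $\mu$ range over an interval. Let $P(\mu)$ be the success probability. For $\theta\in(0,1/2)$, the *width* of the job is
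$$
\Gamma=\inf\{\mu'-\mu:\ \mu<\mu',\ P(\mu')-P(\mu)\ge1-2\theta\},
$$
with $\inf\emptyset=\infty$. A transition with half-width $\gamma_1$ in the sense of [5] gives $\Gamma\le2\gamma_1$.

## 3 Theoretical results

We first record what happens under independence and under plain averaging. We then give the two optimal widths and their consequences. Proofs are in Appendix B.

### 3.1 Notation and assumptions

We assume throughout that each $e_{j1}(\mu)$ is nonincreasing and $1$-Lipschitz. This covers the constant and linear profiles of [5], with arbitrary difficulties. Put
$$
\sigma^2=\sigma_1^2+\sigma_2^2,\qquad \rho=\min\{\sigma_1^2,\sigma_2^2\}/\sigma^2 .
$$
The profiles have *margin $R$* if $R\sigma_\ell\le e_{j\ell}\le1-R\sigma_\ell$ for all subskills and all abilities in the range.

Our constructions use the *reference profiles*: $e_{j1}(\mu)=1-\mu$ for $\mu\in[1/4,3/4]$, and $e_{j2}=1/2$. These have margin $1/(4\sigma)$.

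**Proposition 3.1 (Two baselines).**

(a) If $p=0$, every job has $\Gamma\ge2\sigma_1\Phi^{-1}(1-\theta)/\sqrt n$.

(b) Fix $p\in(0,1)$, $\theta$, $\sigma_1$ and $\sigma_2$. For the reference profiles, the job $\mathsf{Err}=\frac1{2n}\sum_{j,\ell}\zeta_{j\ell}$ has $\liminf_{n\to\infty}\Gamma>0$, for any sequence of thresholds.

Part (a) shows that the rate of [5] is optimal under independence when the noise levels are comparable. Part (b) is a counterexample to their Theorem B.7, whose half-width is
$$
\frac{L\sqrt{\mathrm{MaxDisp}}}{\mathrm{MinDer}}\cdot\max\left\{\sqrt{\ln\tfrac{2(1-p)}\theta},\ \sqrt{n\ln\tfrac{2p}\theta}\right\}.
$$
For the job in (b), the Lipschitz constant is $L=1/(2n)$ and the dispersion is $\mathrm{MaxDisp}=O(n)$. The least slope of the expected error is $\mathrm{MinDer}=\min_{\mu\in[0,1]}\operatorname{Var}(\zeta_{11})/(2\sigma_1^2)$, a positive constant. With $\tau=1/2$ and $p=\theta/2$, that theorem would give $\Gamma=O(n^{-1/2})$.

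The proof in [5] mixes two tail bounds with weights $1-p$ and $p$. This corresponds to tossing a single coin for all subskills, a different model about which we make no claim.

### 3.2 Threshold effect when skills average their subskills

The main examples and experiments of [5] take $h$ to be the average or the sum. The two choices are equivalent for our purposes. Call a job *skill-averaging* if $h(x,y)=(x+y)/2$.

**Theorem 3.2 (Optimal width of skill-averaging jobs).** Fix $p\in(0,1)$, $\theta\in(0,1/4)$ and $\rho\in(0,1/2]$. Put
$$
z=\Phi^{-1}(1-2\theta),\qquad \kappa=\sqrt{2\rho(1-\rho)/(1+\rho)^3}.
$$
The $o(1)$ terms below are for $n\to\infty$ and depend only on $p,\theta,\rho$.

(a) If the profiles have margin $4\sqrt{\ln n}$, every skill-averaging job has
$$
\Gamma\ge\sigma\,n^{-\rho/(1+\rho)}\exp\big((\kappa z-o(1))\sqrt{\ln n}\big).
$$

(b) For the reference profiles with $\sigma\le1/(16\sqrt{\ln n})$, some skill-averaging job has
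$$
\Gamma\le\sigma\,n^{-\rho/(1+\rho)}\exp\big((\kappa z+o(1))\sqrt{\ln n}\big).
$$
Its tasks are disjoint and have size $n^{(1-\rho)/(1+\rho)+o(1)}$. Its function $g$ is the maximum and $f$ is the average.

(c) There is $R_0=R_0(p,\theta,\rho)$ with the following property. If the profiles have margin $R\ge R_0$ and $n\ge n_0(R,p,\theta,\rho)$, every skill-averaging job has $\Gamma\ge\sigma e^{R^2/9}/\sqrt n$.

The exponent does not depend on $p$: any fixed $p\in(0,1)$ lowers it from $1/2$ to at most $1/3$. Part (c) covers small noise levels that stay fixed as $n$ grows. For the reference profiles, any bound of the form $C\sigma/\sqrt n$ then needs $C=e^{\Omega(1/\sigma^2)}$.

**Illustrative example: equal noise levels.** The following rough calculation explains the exponent for $\rho=1/2$. A clean skill has standardized variance $1$. Given the status, a skill with one copied subskill has variance $1/2$. So a level that clean skills exceed with probability $1/k$ is exceeded by the others with probability about $1/k^2$.

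The status therefore moves the expected maximum of $k$ skills by about $1/k$. The average of $n/k$ such maxima fluctuates by about $\sqrt{k/n}$. These effects balance at $k=n^{1/3}$. Part (a) shows that no other choice of graph, $g$ and $f$ improves the exponent.

**The role of monotonicity.** For constant profiles and untruncated noise, all skills with two copied subskills share one error value $v$. Subtracting $pv$ from the mean skill error cancels the status, leaving fluctuations of order $\sigma/\sqrt n$. But this statistic is not monotone, so it is not a job error. Our lower bounds show that a monotone job can hardly prefer a slightly stronger worker on a bad day to a weaker worker on a good day.

### 3.3 Threshold effect for arbitrary monotone jobs

A job that sees decision errors separately can recover the exponent $1/2$. It still pays a polynomial price for confidence.

**Theorem 3.3 (Optimal width over all jobs).** Let $\theta=\theta_n\to0$ and $p=p_n\in(0,1)$ satisfy $p^2(1-p)n\theta\to\infty$. Put
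$$
\Gamma^\star=\frac{\sigma_1}{\sqrt{(1-p)\,n\,\theta\ln(1/\theta)}} .
$$

(a) For all noise levels, and with no margin assumption, every job has $\Gamma\ge(1-o(1))\Gamma^\star$.

(b) For the reference profiles with $\sigma_1\le1/(8\sqrt{\ln(1/\theta)})$, some job has $P(\frac12-\gamma)\le\theta$ and $P(\frac12+\gamma)\ge1-\theta$, where $2\gamma=(1+o(1))\Gamma^\star$.

To interpret this, fix $p$ and write $N=n(\mu'-\mu)^2/\sigma_1^2$. Under independence, $\theta$ can decay exponentially in $N$. In the regime of the theorem, the best decay is $(1+o(1))/((1-p)N\ln N)$.

The main step is a reduction to a bandit whose two arms are the lower and upper tails of the uncopied decision errors. A monotone job determines a policy for uncovering these tails from the outside in. Each pull of the lower arm certifies a range of statuses on which the job succeeds, which is a mistake if the worker is weak. Each pull of the upper arm certifies a range on which it fails, which is a mistake if the worker is strong.

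**Implications.** One motivation of [5] is that evaluations often conflate decisions with actions. Theorems 3.2 and 3.3 quantify the cost of doing so, for equal noise levels and negligible truncation. Under independence, conflation costs a constant factor in the width. Under dependence, it costs a factor $n^{1/6+o(1)}$.

### 3.4 Limits on merging workers

Let workers 1 and 2 have the same profile family and noise levels, and decision abilities $\mu'\ge\mu$. The merged worker takes decisions from worker 1 and actions from worker 2. Let $P_{12}$ be its success probability and $P_2$ that of worker 2 alone. Theorem 3.3 of [5] gives conditions for $P_{12}-P_2\ge1-2\theta$ under independence.

**Corollary 3.4 (Ability gap needed for merging).** Let the two workers' statuses be either equal or independent, and suppose that $P_{12}-P_2\ge1-2\theta$.

(a) In the setting of Theorem 3.2(a) with $\theta<1/8$, we have $\mu'-\mu\ge\sigma n^{-\rho/(1+\rho)}$ for large $n$.

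(b) In the setting of Theorem 3.3(a), we have $\mu'-\mu\ge(1-o(1))\Gamma^\star$.

Conversely, under the hypotheses of Theorems 3.2(b) and 3.3(b), this gain is attained with gaps $\sigma n^{-\rho/(1+\rho)+o(1)}$ and $(1+o(1))\Gamma^\star$, respectively.

### 3.5 Application: limits on productivity compression

Consider two humans who differ only in action ability. Let $P_1,P_2$ be their success probabilities without an AI tool, and $P_1',P_2'$ with it. Productivity compression is $\mathrm{PC}=|P_2-P_1|-|P_2'-P_1'|$.

Clearly $\mathrm{PC}\le|P_2-P_1|$. Equality holds when both humans hand all actions to the tool, since then $P_1'=P_2'$. Hence the infimum of the gaps that permit $\mathrm{PC}\ge1-2\theta$ is exactly the width, with the two levels exchanged. Under their stated hypotheses, Theorems 3.2 and 3.3 give its optimal value.

## 4 Conclusions, limitations, and future work

Sharp transitions can survive a shared worker status, but they depend on how errors are combined. In the regimes studied here, averaging everything removes the transition. Averaging within skills limits its exponent to $1/3$, and every monotone job pays polynomially for confidence.

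The results are asymptotic, and we report no experiments. The matching jobs use constant profiles and small noise. For skill-averaging jobs at a fixed noise level, Theorem 3.2(c) gives only a lower bound. We do not treat uniform noise. It remains open how the exponent moves from $1/3$ to $1/2$ when $p$ tends to zero with $n$.

## A Properties of ability profiles

Throughout the appendices, $Z$ is standard normal. Parts (i) and (ii) of the next lemma are one-dimensional forms of known comparisons [3, 9]. We include direct proofs.

**Lemma A.1 (Truncated normal quantiles).** Fix $\ell$ and $e$, and let $G(y)=(Q_\ell(e,y)-e)/\sigma_\ell$.

(i) $0<G'\le1$.

(ii) For $\Delta\ge0$, we have $Q_\ell(e,y)\le Q_\ell(e+\Delta,y)\le Q_\ell(e,y+\Delta/\sigma_\ell)$.

(iii) If $R\ge8$ and $R\sigma_\ell\le e\le1-R\sigma_\ell$, then $|G(y)-y|\le e^{-R^2/4}$ for $|y|\le R/2$.

*Proof.* Let $a_-$ and $a_+$ be the normal masses cut off below $0$ and above $1$. Put $w=1-a_--a_+$ and $u=\Phi(y)$. Then $\Phi(G(y))=a_-+wu$.

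(i) The function $I=\phi\circ\Phi^{-1}$ is concave and nonnegative, and $G'(y)=wI(u)/I(a_-+wu)$. Since $a_-/(1-w)\in[0,1]$, concavity gives $I(a_-+wu)\ge wI(u)$.

(ii) Fix $x\in(0,1)$ and define $y(e)$ by $Q_\ell(e,y(e))=x$. Differentiating $\Pr[\zeta>x]=\bar\Phi(y(e))$ in $e$ gives
$$
-\phi(y)\,y'(e)=\sigma_\ell^{-1}\operatorname{Cov}\big(G(Z),\mathbf 1_{Z>y}\big).
$$
Both $G$ and $\mathrm{id}-G$ are nondecreasing. So the covariance lies between $0$ and $\operatorname{Cov}(Z,\mathbf 1_{Z>y})=\phi(y)$. Thus $-1/\sigma_\ell\le y'(e)\le0$, which is equivalent to the claim.

(iii) We have $|\Phi(G(y))-\Phi(y)|=|(1-u)a_--ua_+|\le e^{-R^2/2}$. Moving $y$ by $e^{-R^2/4}$ in either direction changes $\Phi$ by at least $e^{-R^2/4}\phi(R/2+1)$. For $R\ge8$ this exceeds $e^{-R^2/2}$. ∎

We also use a consequence of [7, Theorem 1]. That theorem implies that the mass function of $\mathrm{Bin}(n,\pi)$ is at most $(1-\pi)^{-1}$ times that of $\mathrm{Poisson}(n\pi)$. Conditioning on the number of points gives the following.

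**Fact A.2 (Poisson comparison).** Suppose that each of $n$ i.i.d. trials puts a point in a set $D$ with probability $\pi<1$. Any event about the multiset of points in $D$ has probability at most $(1-\pi)^{-1}$ times its probability under the Poisson process with the same intensity. In particular, the total variation distance between the two laws is at most $\pi$.

## B Proofs of results in Section 3

For abilities $\mu\le\mu'$, call the corresponding workers *weak* and *strong*. Write $e'_{j\ell}$ for the strong worker's locations. If $\mu'-\mu\le\sigma_1\delta$, Lemma A.1(ii) gives
$$
Q_1(e_{j1}(\mu),y)\le Q_1(e'_{j1},y+\delta). \tag{1}
$$

### B.1 Proof of Proposition 3.1: two baselines

(a) Let $\delta=(\mu'-\mu)/\sigma_1$. Let $H(x)$ be the failure probability when the decision errors are $Q_1(e'_{j1},x_j)$. For a standard normal vector $\mathbf Z\in\mathbb R^n$, inequality (1) and monotonicity give
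$$
P(\mu')-P(\mu)\le\mathbb EH(\mathbf Z+\delta\mathbf 1)-\mathbb EH(\mathbf Z)\le2\Phi(\delta\sqrt n/2)-1.
$$
The last expression is the total variation distance between the two normal laws. Requiring it to be at least $1-2\theta$ gives the claim.

(b) Suppose not. Along a subsequence there are pairs with $P(\mu_n')-P(\mu_n)\ge1-2\theta$ such that $\mu_n,\mu_n'$ have a common limit and the thresholds converge. Let $e_1,e_2$ be the limiting locations.

Given $B$, the errors are independent and bounded. So for both workers $\mathsf{Err}$ converges in distribution to
$$
\tfrac12\sum_{\ell=1}^2\big[(1-p)\,\mathbb EQ_\ell(e_\ell,Z)+p\,Q_\ell(e_\ell,B)\big].
$$
This is strictly increasing in $B$, so its law has no atoms. Hence $P(\mu_n')-P(\mu_n)\to0$, a contradiction. ∎

### B.2 Proof of Theorem 3.2(a) and (c): lower bounds for skill-averaging jobs

Put $\alpha_\ell=\sigma_\ell/\sigma$ and $q=(1-p)^2$. For $a>0$, define the convex quadratic
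$$
\psi_a(t)=\frac{(t-\sqrt\rho\,a)^2}{2(1-\rho)}-\frac{t^2}2 .
$$
It tends to infinity with $t$. Let $P(\mu\mid b)$ be the success probability given $B=b$. This is nonincreasing in $b$.

**Lemma B.1 (A good day offsets an ability gap).** Fix $p,\rho$ and $b>a>0$. There are constants $C,t_0$ such that the following holds for $t\ge t_0$. Suppose that the profiles have margin $\sqrt2(t+b)$ and that
$$
0\le\delta:=(\mu'-\mu)/\sigma_1\le t^{-3}e^{-\psi_a(t)}.
$$
Then every skill-averaging job satisfies
$$
P(\mu'\mid b)\le P(\mu\mid-b)+\eta,\qquad \eta:=C\delta t\sqrt n\,e^{-t^2/4}.
$$

*Proof.* Constants $c,C>0$ depend only on $p,\rho,a,b$, and we take $t_0$ large. In particular $\delta\le1/t$.

Fix a skill $j$. For both workers, put
$$
y_\ell=(\zeta_{j\ell}-e'_{j\ell})/\sigma_\ell,\qquad X=\alpha_1y_1+\alpha_2y_2 .
$$
The skill error is the same increasing function of $X$ for both workers.

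Let $S$ be the law of $X$ for the strong worker with status $b$. Let $V$ be its law for the weak worker with status $-b$. Splitting according to whether the skill is clean, write
$$
S=qS_0+(1-q)S_1,\qquad V=qV_0+(1-q)V_1 .
$$
A bar denotes a survival function. We construct a law $U$ that stochastically dominates $V$ and is close to $S$.

*Step 1: skills that are not clean.* Give both workers the same coins and the same $Z_{j\ell}$. Let $G_\ell$ be the map of Lemma A.1 at location $e'_{j\ell}$. The strong worker has $y_\ell=G_\ell(Y_{j\ell})$. By (1) and Lemma A.1(i), the weak worker has $y_1\le G_1(Y_{j1})+\delta$ and $y_2=G_2(Y_{j2})$. By Lemma A.1(iii), for large $t_0$,
$$
G_\ell(b)\ge a,\qquad G_\ell(-b)+\delta/\sqrt\rho\le-a .
$$
Since $\alpha_\ell\ge\sqrt\rho$, we get $X^{\rm weak}\le X^{\rm strong}$ whenever the skill is not clean. So $\bar S_1\ge\bar V_1$ everywhere.

Choose a level with $\alpha_\ell=\sqrt\rho$. With probability $p(1-p)$, only that subskill is copied. In this case
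$$
X^{\rm weak}\le\sqrt{1-\rho}\,y-\sqrt\rho\,a,\qquad X^{\rm strong}\ge\sqrt{1-\rho}\,y+\sqrt\rho\,a,
$$
where $y$ is the strong worker's other coordinate. The density of $y$ is at least $\phi$ for $|y|\le\sqrt2(t+b)$. Since $1-\rho\ge1/2$, for $|x|\le t$ we obtain
$$
(1-q)\big(\bar S_1(x)-\bar V_1(x)\big)\ge p(1-p)\Pr\big[\,|\sqrt{1-\rho}\,Z-x|<\sqrt\rho\,a\,\big].
$$
By symmetry we may replace $x$ by $|x|$ on the right. Integrating over the interval of length $1/t$ that starts at $|x|-\sqrt\rho\,a$ bounds the right side below by $(c/t)e^{-x^2/2-\psi_a(|x|)}$. For large $t$, convexity gives $\psi_a(|x|)\le\psi_a(t)$. Therefore
$$
(1-q)\big(\bar S_1(x)-\bar V_1(x)\big)\ge\frac ct\,e^{-\psi_a(t)}e^{-x^2/2}\qquad(|x|\le t). \tag{2}
$$

*Step 2: clean skills.* In this step, expectations refer to a clean skill of the strong worker. The density of $(y_1,y_2)$ is then at most four times the standard normal density on $\mathbb R^2$.

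For the weak worker, this density is multiplied by $\Lambda=e^{\delta_jy_1}/\mathbb Ee^{\delta_jy_1}$ for some $\delta_j\in[0,\delta]$. Since $|\mathbb Ee^{\delta_jy_1}-1|\le C\delta$, we have
$$
|\Lambda-1|\le C\delta(1+|y_1|)e^{|y_1|/t}.
$$
Under the standard normal law, $|y_1|\le|X|+|X^\perp|$ for independent standard normals $X,X^\perp$. Integrate out $X^\perp$ and use $\phi(x+s)\le e^{-x^2/2}\phi(s)$ for $x,s\ge0$. This gives
$$
\mathbb E\big[|\Lambda-1|^r;\,|X|\ge x\big]\le C(\delta t)^re^{-x^2/2}\qquad(r\in\{1,2\},\ 0\le x\le t). \tag{3}
$$

Define $\tilde\Lambda=\Lambda$ on $\{|X|>t\}$, and $\tilde\Lambda=\mathbb E[\Lambda\mid|X|\le t]$ on $\{|X|\le t\}$. Let $U_0$ be the law of $X$ after reweighting by $\tilde\Lambda$. Then $\bar U_0(x)=\bar V_0(x)$ for $|x|\ge t$.

Since $\mathbb E\Lambda=1$, inequality (3) gives $|\tilde\Lambda-1|\le C\delta te^{-t^2/2}$ on $\{|X|\le t\}$. Consequently,
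$$
\mathbb E|\tilde\Lambda-1|\le C\delta te^{-t^2/2},\qquad \chi^2(U_0\|S_0)\le\mathbb E(\tilde\Lambda-1)^2\le C\delta^2t^2e^{-t^2/2}. \tag{4}
$$
Again using $\mathbb E\Lambda=1$, we have $|\bar V_0(x)-\bar S_0(x)|\le\mathbb E[|\Lambda-1|;|X|\ge|x|]$. Combining this with (3) and (4),
$$
\bar V_0(x)-\bar U_0(x)\le C\delta te^{-x^2/2}\qquad(|x|\le t). \tag{5}
$$

*Step 3: comparison.* Put $U=qU_0+(1-q)S_1$. For $|x|\ge t$, we have $\bar U(x)\ge\bar V(x)$ because $\bar S_1\ge\bar V_1$. For $|x|\le t$, the same inequality follows from (2), (5) and the bound on $\delta$. So $U$ dominates $V$. By convexity, $\chi^2(U\|S)\le\chi^2(U_0\|S_0)$.

Carry out this construction for every skill. Given the status, the skills are independent, and success is a decreasing event in their $X$-values. So success is at least as likely under the product of the laws $V$ as under the product of the laws $U$.

Relative entropy is additive and is at most $\chi^2$. By (4) and Pinsker's inequality, the product of the laws $U$ is within total variation distance $\eta$ of the product of the laws $S$. ∎

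Monotonicity in the status gives $P(\mu)\ge\bar\Phi(b)P(\mu\mid-b)$ and $1-P(\mu')\ge\bar\Phi(b)(1-P(\mu'\mid b))$. Under the hypotheses of Lemma B.1, adding these yields
$$
1-\big(P(\mu')-P(\mu)\big)\ge\bar\Phi(b)(1-\eta). \tag{6}
$$

**Choice of scale.** Let $t_n(a)$ be the larger root of $\psi_a(t)+t^2/4=\frac12\ln n$. Expanding the quadratic, $t=t_n(a)$ satisfies
$$
t=\sqrt{\tfrac{2(1-\rho)}{1+\rho}\ln n}+O(1),\qquad
\frac{t^2}4=\frac{1-\rho}{2(1+\rho)}\ln n+\frac{\sqrt\rho\,a\,t}{1+\rho}+O(1).
$$
Hence
$$
d_n(a):=e^{-\psi_a(t)}=\frac{e^{t^2/4}}{\sqrt n}=n^{-\rho/(1+\rho)}\exp\big(\kappa a\sqrt{\ln n}+O(1)\big). \tag{7}
$$

**Part (a).** Fix $0<a<b<z$, so that $\bar\Phi(b)>2\theta$, and take $t=t_n(a)$. For large $n$, we have $\sqrt2(t+b)\le4\sqrt{\ln n}$.

If $\delta\le t^{-3}d_n(a)$, then $\eta\le C/t^2\to0$, and (6) rules out a gain of $1-2\theta$. Thus $\Gamma\ge\sigma_1t^{-3}d_n(a)$. Now use (7) and $\sigma_1\ge\sqrt\rho\,\sigma$, and let $a$ increase to $z$.

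**Part (c).** Take $b=z/2$, $a=z/4$ and $t=R/\sqrt2-b$. Suppose that $\delta\le t^{-2}e^{t^2/4}/\sqrt n$. For $n\ge n_0$, Lemma B.1 applies and gives $\eta\le C/t$.

For $R\ge R_0$, inequality (6) again rules out a gain of $1-2\theta$. Since $t^2/4=R^2/8-O(R)$, we conclude that
$$
\Gamma\ge\sigma_1t^{-2}e^{t^2/4}/\sqrt n\ge\sigma e^{R^2/9}/\sqrt n. \qquad∎
$$

### B.3 Proof of Theorem 3.2(b): an average of maxima

Fix $b>z$, and put $t=t_n(b)$ and $d=d_n(b)$. The notation $\tilde O$ hides fixed powers of $\ln n$. Let
$$
k=\Big\lceil\frac{2\ln n}{q\bar\Phi(t)}\Big\rceil .
$$
Then $k=\tilde O(e^{t^2/2})$ and $k=n^{(1-\rho)/(1+\rho)+o(1)}$. Take $m=\lfloor n/k\rfloor$ disjoint tasks of size $k$, with $g$ the maximum and $f$ the average.

Put $X_j=\alpha_1Y_{j1}+\alpha_2Y_{j2}$ and $M=\frac1m\sum_i\max_{j\in T_i}X_j$. With probability $1-O(1/n)$, all $|Y_{j\ell}|\le2\sqrt{\ln n}$. On this event, Lemma A.1(iii) with $R=4\sqrt{\ln n}$ gives
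$$
2\,\mathsf{Err}=\tfrac32-\mu+\sigma\big(M+O(n^{-4})\big). \tag{8}
$$

Let $M_i^0$ be the maximum of $t$ and the values $X_j$ of the clean skills in $T_i$. Put
$$
M^0=\frac1m\sum_iM_i^0,\qquad D=\frac1m\sum_i\ \sum_{j\in T_i\text{ not clean}}(X_j-t)_+ .
$$
A given task has no clean skill above $t$ with probability $(1-q\bar\Phi(t))^k\le n^{-2}$. So $M^0\le M\le M^0+D$ with probability $1-O(1/n)$.

*Fluctuations.* The variables $M_i^0$ are i.i.d., and
$$
\mathbb E(M_i^0-t)^2\le k\,\mathbb E(Z-t)_+^2\le2k\bar\Phi(t)/t^2=O(1).
$$
Thus $M^0$ has mean $m_0=t+O(1)$. By (7), its standard deviation is $O(\sqrt{k/n})=\tilde O(d)$.

*Effect of the status.* Suppose that $B\le b$. A skill with two copied subskills has $X_j\le\sqrt2\,b<t$. A skill with one copied subskill has $X_j\le\alpha b+\sqrt{1-\alpha^2}\,Z$, where $\alpha^2\in\{\rho,1-\rho\}$. For large $t$, its expected excess over $t$ is at most
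$$
\exp\Big(-\frac{(t-\alpha b)^2}{2(1-\alpha^2)}\Big)\le e^{-t^2/2-\psi_b(t)} .
$$
Hence $\mathbb E[D;B\le b]\le ke^{-t^2/2}d=\tilde O(d)$.

By the inequalities of Chebyshev and Markov, there is $\Delta=\tilde O(d)$ with $\Delta\ge d$ such that
$$
\Pr[M\le m_0-\Delta]=o(1),\qquad \Pr[M\le m_0+\Delta]\ge\Phi(b)-o(1).
$$
Set $\tau=(1+\sigma m_0)/2$, which lies in $[0,1]$ for large $n$. By (8),
$$
P(\tfrac12+2\sigma\Delta)-P(\tfrac12-2\sigma\Delta)\ge\Phi(b)-o(1)>1-2\theta
$$
for large $n$. So $\Gamma=\sigma\,\tilde O(d_n(b))$. Use (7) and let $b$ decrease to $z$. ∎

### B.4 Proof of Theorem 3.3(a): from monotone jobs to bandits

Write $\nu=(1-p)n$ and $L_\theta=\ln(1/\theta)$. Fix $c>0$ and put $\delta=c/\sqrt{\nu\theta L_\theta}$. The hypotheses imply
$$
\delta\sqrt{L_\theta}\to0,\qquad \delta/p\to0,\qquad p\sqrt n\to\infty. \tag{9}
$$
Suppose that, along a subsequence, some job has $P(\mu')-P(\mu)\ge1-2\theta$ with $0\le\mu'-\mu\le\sigma_1\delta$. It suffices to show that $c\ge1$.

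*Step 1: reduction to a symmetric set.* Put $b_0=-\sqrt{L_\theta}$. For $x\in\mathbb R^n$, let $H(x)$ be the failure probability when the decision errors are $Q_1(e'_{j1},x_j)$ and the action errors are drawn with status $b_0$. The function $H$ is nondecreasing.

Let $Y=(Y_{j1})_{j\le n}$. Given $B$, the action errors are independent of $Y$, and they increase with $B$. Together with (1), this gives
$$
2\theta\ge P(\mu)+1-P(\mu')\ge\mathbb E[1-H(Y+\delta\mathbf 1);B\le b_0]+\mathbb E[H(Y);B\ge b_0]. \tag{10}
$$

The right side is affine in $H$ and is unchanged when the arguments of $H$ are permuted. So we may replace $H$ by its average over permutations. Next write $H=\int_0^1\mathbf 1_{H>v}\,dv$ and choose a suitable $v$. The right side of (10) is then still at most $2\theta$, with $H$ the indicator of a symmetric, increasing Borel set $F$.

Let $\mathbb P_0$ describe $Y$ and let $\mathbb P_1$ describe $Y+\delta\mathbf 1$. In either case, let $\omega$ be the multiset of uncopied coordinates, and let $b$ be the value given to copied ones. Thus $b=B$ under $\mathbb P_0$ and $b=B+\delta$ under $\mathbb P_1$. In both cases $b$ is independent of $\omega$. Write $x(\omega,b)$ for the sorted vector consisting of $\omega$ and $n-|\omega|$ copies of $b$.

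*Step 2: a comparison between samples.* Call $\omega$ *typical* if
$$
\big|\#\{y\in\omega:y\le s\}-\nu\Phi(s)\big|\le pn/3\qquad\text{for all }s\in(-\infty,\infty].
$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the largest deviation is at most $\nu\delta+O_{\mathbb P}(\sqrt n)$ under either measure. By (9), $\omega$ is typical with probability $1-o(1)$.

Let $b<b'$, and let $\omega,\omega'$ be typical samples that agree on $(-\infty,b)\cup(b',\infty)$. We claim that
$$
x(\omega,b)\le x(\omega',b')\quad\text{coordinatewise}. \tag{11}
$$
It suffices to show, for each $s$, that the first vector has at least as many entries in $(-\infty,s]$ as the second.

- For $s<b$, these counts agree.
- For $s\ge b'$, the counts of entries above $s$ agree.
- For $b\le s<b'$, the uncopied counts differ by at most $2pn/3$. Only the first vector gains its copied entries, and there are $n-|\omega|\ge2pn/3$ of them.

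This proves (11).

*Step 3: the policy.* Fix $\varepsilon>0$ and an integer $K$. For $1\le i\le K+1$, define the cells
$$
I_i=\big(\Phi^{-1}((i-1)\varepsilon\theta),\ \Phi^{-1}(i\varepsilon\theta)\big],\qquad J_i=-I_i .
$$
All finite endpoints have absolute value $(1+o(1))\sqrt{2L_\theta}$. For large $n$, the cells $I_i$ lie below $b_0$ and the cells $J_i$ lie above it. By (9), each cell contains $b$ with probability $(1+o(1))\varepsilon\theta$ under either measure.

To *open* a cell is to observe the points of $\omega$ in it. Start with $I_1$ and $J_1$ open. In round $r=1,\dots,K$, the open cells are $I_1,\dots,I_i$ and $J_1,\dots,J_k$, where $i+k=r+1$. Let $A_r$ be the following event:

> $x(\tilde\omega,\tilde b)\notin F$ for every $\tilde b\in I_i$ and every typical $\tilde\omega$ that agrees with $\omega$ on the open cells.

If $A_r$ holds, mark $I_i$ and open $I_{i+1}$. Otherwise, mark $J_k$ and open $J_{k+1}$. Each round marks a new cell.

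The event $A_r$ depends only on the open cells. It is defined by the complement of a projection of a Borel set, so it is universally measurable.

Suppose that $\omega$ is typical. If $b$ lies in a marked lower cell, then $x(\omega,b)\notin F$ by definition. If $b$ lies in a marked upper cell, then in the round when it was marked some witness $x(\tilde\omega,\tilde b)$ lay in $F$. By (11), $x(\omega,b)\in F$ as well.

Since $b$ is independent of $\omega$, inequality (10) yields
$$
2\ge\varepsilon\sum_{r=1}^K\big(\mathbb P_1[A_r]+\mathbb P_0[A_r^c]\big)-o(1). \tag{12}
$$

*Step 4: the cost of each round.* The cells have total probability $o(1)$. By Fact A.2, at a cost of $o(1)$, we may treat their contents as independent Poisson processes. The intensities are $\nu\phi(x)$ under $\mathbb P_0$ and $\nu\phi(x-\delta)$ under $\mathbb P_1$.

Put $v(x)=\delta x-\delta^2/2$. The log-likelihood ratio of a cell $I$ is
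$$
\mathcal L_I=\sum_{x\in\omega\cap I}v(x)-\nu\int_I(e^v-1)\phi .
$$
For fixed real $s$, its characteristic function is
$$
\mathbb E_0e^{\mathrm is\mathcal L_I}=\exp\Big(\nu\int_I\big[e^{\mathrm isv}-1-\mathrm is(e^v-1)\big]\phi\Big).
$$
The bracket equals $-\frac12(s^2+\mathrm is)v^2+O_s(|v|^3e^{|v|})$.

On the bounded cells, $|x|=(1+o(1))\sqrt{2L_\theta}$. On the two unbounded cells, the conditional overshoot beyond the endpoint is stochastically at most $|Z|$. So for every cell,
$$
\nu\int_Iv^2\phi\to\iota:=2\varepsilon c^2,\qquad \nu\int_I|v|^3e^{|v|}\phi=O(\delta\sqrt{L_\theta})\to0 .
$$

Given the earlier observations, each newly opened cell still has its original Poisson law. The log-likelihood ratio $\mathcal L$ of the observations available in round $r$ is the sum of $\mathcal L_I$ over the $r+1$ open cells. Successive conditioning in the characteristic function shows that, under $\mathbb P_0$,
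$$
\mathcal L\Rightarrow N\big(-(r+1)\iota/2,\ (r+1)\iota\big).
$$
Therefore, in the Poisson model,
$$
\mathbb P_1[A_r]+\mathbb P_0[A_r^c]\ge\mathbb E_0\min\{1,e^{\mathcal L}\}\to2\bar\Phi\big(\sqrt{(r+1)\iota}/2\big).
$$

Substituting in (12) gives
$$
2\ge\varepsilon\sum_{r=1}^K2\bar\Phi\big(c\sqrt{(r+1)\varepsilon/2}\big).
$$
Let $K\to\infty$ and then $\varepsilon\to0$. We obtain
$$
2\ge\int_0^\infty\Pr\big[|Z|>c\sqrt{u/2}\big]\,du=\frac{2\,\mathbb EZ^2}{c^2}=\frac2{c^2}.
$$
Hence $c\ge1$. ∎

### B.5 Proof of Theorem 3.3(b): a race between the two tails

*The job.* Keep the notation $\nu$ and $L_\theta$, and put $u_0=\theta L_\theta^2$. Let $F_0$ be the distribution function of a decision error at $\mu=1/2$, and let $u_j=F_0(\zeta_{j1})$ for $j\in[n]$. Define
$$
A=\sup_{0\le u\le u_0}\big(\nu u-\#\{j:u_j<u\}\big),\qquad
A'=\sup_{0\le u\le u_0}\big(\nu u-\#\{j:u_j>1-u\}\big).
$$
Both lie in $[0,n]$. As functions of the errors, $A$ is nondecreasing and $A'$ is nonincreasing.

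Take $h(x,y)=x$, one task containing all skills, $g=\frac12+(A-A')/(2n)$, and $f$ the identity. With $\tau=1/2$, the job succeeds exactly when $A\le A'$.

Fix $c>1$ and put $a=c/(2\sqrt{\nu\theta L_\theta})$. We show that $P(\frac12-\sigma_1a)\le\theta$ for large $n$. The reflection $\zeta\mapsto1-\zeta$ exchanges $A$ with $A'$, and exchanges the abilities $\frac12\pm\sigma_1a$. So it will follow that $P(\frac12+\sigma_1a)\ge1-\theta$. Since $2\sigma_1a=c\Gamma^\star$ and $c>1$ is arbitrary, this proves the theorem.

*Tail densities.* Put $y=(\zeta_{j1}-\frac12)/\sigma_1$, and let $\mathbb E_*$ denote expectation at ability $1/2$. At ability $\frac12-\sigma_1a$, the density of $u_j$ on $[0,1]$ is $e^{ay}/\mathbb E_*e^{ay}$. By symmetry and Lemma A.1(i),
$$
1\le\mathbb E_*e^{ay}=\mathbb E_*\cosh(ay)\le e^{a^2/2}.
$$

Apply Lemma A.1(iii) with $R=4\sqrt{L_\theta}$. The tails $u_j\le u_0$ and $u_j\ge1-u_0$ correspond to $y\le-y_0$ and $y\ge y_0$, where $y_0=(1+o(1))\sqrt{2L_\theta}$. Since $ay_0\to0$, there is
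$$
\lambda=(1+o(1))\,ay_0=(1+o(1))\,c/\sqrt{2\nu\theta} \tag{13}
$$
such that the density of $u_j$ is at most $1-\lambda$ on the lower tail and at least $1+\lambda$ on the upper tail. By (1), the two tails have total probability $o(1)$.

*Reduction to Poisson processes.* Let $N(s)$ count the uncopied $j$ with $\nu u_j<s$. Let $N'(s)$ count the uncopied $j$ with $\nu(1-u_j)<s$. Put $s_0=\nu u_0$.

Let $u_*$ be the value given to the copied coordinates. It is independent of $N$ and $N'$, and $\Pr[u_*\le u]\le u$ for $u\le u_0$.

Copied coordinates can only decrease $A'$. They do not affect the count in $A$ at any $u\le u_*$. So success implies
$$
s-N(s)\le M:=\sup_{0\le s'\le s_0}\big(s'-N'(s')\big)\qquad\text{for all }0\le s\le\min\{s_0,\nu u_*\}. \tag{14}
$$

By Fact A.2, at the cost of a factor $1+o(1)$, we may take $N$ and $N'$ to be independent Poisson processes. The event (14) is preserved by adding points to $N$, by removing points from $N'$, and by increasing $M$. We may therefore give $N$ and $N'$ constant rates $1-\lambda$ and $1+\lambda$ on $[0,\infty)$, and take the supremum defining $M$ over all $s'\ge0$.

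*The race.* Put $r=2\lambda/(1+\lambda)$, which is at least $\lambda$. We have
$$
(1+\lambda)(1-e^{-r})\ge(1+\lambda)(r-r^2/2)=r,
$$
so $e^{r(s-N'(s))}$ is a supermartingale. The maximal inequality gives $\Pr[M\ge x]\le e^{-rx}$ for $x\ge0$. In particular $\mathbb EM\le1/r$.

Let $s_*=\inf\{s:s-N(s)>M\}$. The process $s-N(s)$ is independent of $M$, has drift $\lambda$, and has no upward jumps. Optional stopping gives $\lambda\,\mathbb E\min\{s_*,s\}\le\mathbb EM$ for every $s$. Hence
$$
\mathbb Es_*\le\frac{1+\lambda}{2\lambda^2}.
$$

If (14) holds and $\nu u_*<s_0$, then $\nu u_*\le\min\{s_*,s_0\}$. This has probability at most $\mathbb Es_*/\nu$.

If (14) holds and $\nu u_*\ge s_0$, then $M\ge s_0-N(s_0)$. Since $\Pr[M\ge x]\le e^{-\lambda x}$ for all real $x$, this has probability at most
$$
\mathbb Ee^{-\lambda(s_0-N(s_0))}=\exp\big(s_0((1-\lambda)e^\lambda-1)\big)\le e^{-\lambda^2s_0/2}.
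$$

Adding the two cases and using (13),
$$
P(\tfrac12-\sigma_1a)\le(1+o(1))\Big(\frac\theta{c^2}+e^{-(1+o(1))c^2L_\theta^2/4}\Big)=(1+o(1))\frac\theta{c^2}.
$$
This is at most $\theta$ for large $n$. ∎

### B.6 Proof of Corollary 3.4: merging

If the statuses are equal, then $P_{12}=P(\mu')$ and $P_2=P(\mu)$, so the theorems apply directly. Suppose that they are independent.

(a) Both statuses of the merged worker are at least $b$ with probability $\bar\Phi(b)^2$. On that event, its conditional success probability is at most $P(\mu'\mid b)$. So (6) becomes
$$
1-(P_{12}-P_2)\ge\bar\Phi(b)^2(1-\eta).
$$
Since $\theta<1/8$, we can choose $b>a>0$ with $\bar\Phi(b)^2>2\theta$. As in Section B.2, we get $\mu'-\mu\ge\sigma_1t_n(a)^{-3}d_n(a)$. By (7), this is at least $\sigma n^{-\rho/(1+\rho)}$ for large $n$.

(b) The merged worker's action status is independent of $Y$ and exceeds $b_0$ with probability $1-o(1)$. Thus $1-P_{12}\ge(1-o(1))\mathbb EH(Y)$. The right side of (10) is therefore at most $(2+o(1))\theta$, and the rest of Section B.4 is unchanged.

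For the converse to (a), repeat Section B.3 with $b$ chosen so that $\Phi(b)^2>1-2\theta$. Replace the event $B\le b$ by the event that both statuses are at most $b$. The law of $M^0$ does not involve the statuses, so all the estimates remain valid.

For the converse to (b), the job of Section B.5 ignores action errors, so the second status has no effect. ∎
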